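# Near-Minimal $\ell^p$ Path Norm Can Force ReLU Networks to Be Dense

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakhleh and Nowak showed that minimizing the $\ell^p$ path norm of a single-hidden-layer ReLU network produces a sparsest interpolant once $p$ is below a data-dependent threshold. For $N$ points in general position in $\mathbb R^d$, that interpolant has $O(N)$ nonzero weights. We determine how much of this guarantee survives when $p$ is chosen before the data. We first show that every dataset, in general position or not, can be interpolated with $2N$ nonzero weights, which is optimal up to an additive constant. Yet for every fixed $0<p\le 1$ there are open sets of datasets on which all global minimizers have $\Omega(N\min\{N,d\})$ nonzero weights, the largest order that can be forced. Our main result shows that density can remain unavoidable even if the objective is allowed to exceed its minimum by a polynomial factor. For $d$ up to $N^{p/2-\varepsilon}$, every interpolant within a factor $N^{\varepsilon/2}$ of the minimum can be forced to have $\Omega(Nd)$ nonzero weights, and this order is again optimal. For the ordinary path norm, a constant-factor approximation can require $N^{3/2}$ weights, and insisting on $O(N)$ weights can inflate the norm by $\sqrt N$, both up to logarithmic factors.

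## 1 Introduction

The cost of storing a neural network depends on how many of its weights are nonzero, while norm-based generalization bounds depend on how large they are. One would like an interpolating network to be small in both senses. Linear models require no compromise: a consistent system of $N$ linear equations has a minimum-$\ell^p$ solution with at most $N$ nonzero entries, for every $0<p\le1$.

Nakhleh and Nowak (2025) proved an analogue for univariate ReLU networks with unpenalized biases and a skip connection. For every $0<p<1$, a minimizer of the $\ell^p$ path norm has at most $N-2$ neurons and also minimizes the $\ell^1$ path norm. In dimension $d$, they proved that minimizers are sparsest interpolants when $p$ is below a threshold $p^*$ depending on the data. They also proved that sparsest interpolants of data in general position have $O(N)$ nonzero weights.

In practice $p$ is fixed without knowledge of $p^*$, and their theory then gives only the bound $N(d+1)$. In their multivariate experiment, the networks trained with $p\in\{0.4,0.7,1\}$ nevertheless all met the linear bound. Do minimizers always meet it? If not, is there at least an interpolant with $O(N)$ weights whose path norm is close to the minimum? We answer both questions negatively. Our contributions are as follows.

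1. **A polynomial trade-off between sparsity and path norm.** In Section 4 we construct datasets on which every interpolant with near-minimal $\ell^p$ path norm has $\Omega(Nd)$ nonzero weights, for $d$ up to $N^{p/2-\varepsilon}$. A budget of $W\ge N$ weights can cost a factor of order $N^{1+p/2}/(W\log^3N)$ in the objective. These bounds concern all interpolants, so no regularizer or pruning method avoids them.

2. **The worst-case density of exact minimizers.** In Section 3.2 we show that for each fixed $0<p<1$, the worst-case number of nonzero weights in a minimizer is $\Theta(N\min\{N,d\})$. It is $(1-o(1))N(d+1)$ when $d=o(N)$. All minimizers can have $N^2/8$ nonzero weights even when two suffice.

3. **The worst-case size of sparsest interpolants.** In Section 3.1 we remove the general position assumption from the linear bound and show that the worst case lies between $2N-4$ and $2N$ in every dimension.

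## 2 Related work

**Fixed exponents in linear models:** Minimizers of $\ell^p$ quasinorms under linear constraints are basic solutions (Ge et al., 2011), and they are sparsest for small enough $p$ (Peng et al., 2015). A fixed $p$ can miss the sparsest solution (Wang et al., 2011; Lu and Zhang, 2013). Such examples cannot exceed $N$ nonzero coefficients, whereas ours are superlinear in $N$.

**Sparsity of regularized networks:** Boursier and Flammarion (2023) give conditions under which univariate minimum-norm interpolants are sparsest, and de Dios and Bruna (2020) bound the number of neurons in higher dimensions. Lee et al. (2026) compute sparsest bounded-weight networks by integer programming. On small samples they find fewer nonzero weights than $\ell^p$-regularized gradient training does. Our results show that an unbounded gap can come from the objective itself. We know of no earlier superlinear lower bound on the number of nonzero weights of exact or approximate $\ell^p$ path norm minimizers.

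**Memorization with few parameters:** For data in general position, Bubeck et al. (2020) interpolate with $4\lceil N/d\rceil$ neurons. Matena and Raffel (2022) use two neurons for each block of $d+1$ points, which already gives about $2N$ weights. Theorem 3.1 follows their block-by-block scheme, using the "derivative neuron" of Bubeck et al. The added ingredient is a geometric lemma that supplies suitable blocks in any point set. The $2N+d$ parameter construction of Zhang et al. (2017) needs no general position, but it shares one direction among all neurons and can have order $Nd$ nonzero weights.

**Size versus norm:** For well-dispersed inputs, Bubeck et al. (2020) approximately fit random labels with nearly optimal width and nearly optimal total weight at once. Theorem 4.1 rules out such a guarantee for exact interpolation under general position alone. Ardeshir et al. (2023) show that, for parity labels, averaging many ridge functions gives a smaller norm than any single ridge function. Our low-norm network benefits from a similar effect. It is built by Fourier expansion, as in Barron (1993), and our hard labels come from counting sign patterns, as in Warren (1968).

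## 3 Sparsest networks and exact minimizers

A dataset $\mathcal D$ consists of $N$ distinct inputs $x_i\in\mathbb R^d$ with labels $y_i\in\mathbb R$. We regard it as a point of $\mathbb R^{N(d+1)}$. Any nonempty open set of datasets has positive measure and contains datasets in general position.

We consider networks of arbitrary finite width,
$$f_\theta(x)=\sum_{k=1}^K v_k(w_k^\top\bar x)_+,\qquad \bar x=(x,1),$$
and the objectives of Nakhleh and Nowak,
$$R_p(\theta)=\sum_k\|v_kw_k\|_p^p\quad(0<p\le1),\qquad R_0(\theta)=\sum_k\|v_kw_k\|_0 .$$
We call $R_p$ the $\ell^p$ path norm and $R_0$ the number of nonzero weights. Both include the biases. Define
$$C_p(\mathcal D)=\inf\{R_p(\theta): f_\theta(x_i)=y_i\text{ for all }i\}.$$
A *minimizer* is an interpolant attaining $C_p(\mathcal D)$. Let $C_p(\mathcal D;W)$ be the same infimum under the extra constraint $R_0(\theta)\le W$, with $\inf\emptyset=\infty$.

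### 3.1 Sparsest interpolants without general position

**Theorem 3.1.** *Every dataset has an interpolant with at most $2N$ nonzero weights. For every $N$ and $d$, some dataset requires at least $2N-4$.*

The proof is in Appendix A.1.1. It rests on the fact that a finite set of affine dimension $r$ always has an open halfspace containing exactly $r+1$ of its points, and that these can be taken affinely independent. Two neurons with $r+1$ weights each then fit those points without affecting the others.

### 3.2 Density of minimizers for a fixed exponent

The following upper bound is a routine extension of Proposition 4.1 of Nakhleh and Nowak. We prove it in Appendix A.1.2.

**Proposition 3.1.** *For every dataset and every $0<p\le1$, some minimizer has at most $N\min\{N,d+1\}$ nonzero weights. If $p<1$, every minimizer does.*

This bound cannot be substantially improved.

**Theorem 3.2.** *Let $0<p_0\le 1$, $1\le d_0\le d$ and $N>2d_0$. There is a nonempty open set of datasets on which, for every $p\in[p_0,1]$, every minimizer has at least*
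$$(N-2d_0)(d_0+1)$$
*nonzero weights. If $d_0<d$, this set contains a dataset that can be interpolated with two nonzero weights.*

Taking $d_0=d=o(N)$ gives $(1-o(1))N(d+1)$. For any $d$ and any $N\ge4$, taking $d_0=\min\{d,\lfloor N/4\rfloor\}$ gives at least $N\min\{N,d+1\}/8$. There is no conflict with the recovery theorem of Nakhleh and Nowak, since the threshold $p^*$ of a dataset may lie below $p_0$.

The proof is in Appendix A.1.4. Most of the points lie on a line, where they determine the knots and orientations of $N-2d_0$ neurons. Each further feature contributes only two points, but these force every one of those neurons to use that feature.

The argument relies on exact optimality: one extra neuron per feature could repair the two added points. It therefore leaves open the possibility that a slightly suboptimal network is always sparse.

## 4 Approximate minimizers

Our main result excludes that possibility.

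**Theorem 4.1.** *Let $0<p_0\le1$, let $N\ge6$ and $q\ge16$ be integers, put $n=\lceil\log_qN\rceil$, and let $d\ge2n$. There is a nonempty open set of datasets $\mathcal D$ of $N$ points in $\mathbb R^d$ on which, for every $p\in[p_0,1]$, every interpolant satisfies*
$$R_0(\theta)\le\frac{Nd}{192(n+2)^2}\quad\Longrightarrow\quad R_p(\theta)>\frac{N^{p/2}}{96\,n\,q^3\,d}\;C_p(\mathcal D).$$

Choosing $q$ to be a small power of $N$ gives a bound of the optimal order. Below, $c>0$ denotes an absolute constant.

**Corollary 4.1.1.** *Fix $0<p\le1$ and $0<\varepsilon<p/2$. Let $N$ be sufficiently large and let $18/\varepsilon\le d\le N^{p/2-\varepsilon}$. On a nonempty open set of datasets, every interpolant with $R_p(\theta)\le N^{\varepsilon/2}C_p(\mathcal D)$ has at least $c\,\varepsilon^2Nd$ nonzero weights.*

On these datasets $2N$ weights suffice to interpolate, and $N(d+1)$ suffice to attain the minimum exactly. Allowing a polynomial loss in the objective improves the latter bound by at most a constant factor.

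Choosing $q=16$ instead gives a trade-off with only logarithmic losses.

**Corollary 4.1.2.** *Let $0<p_0\le 1$ and $W\ge N\ge6$. In a suitable dimension there is a nonempty open set of datasets of $N$ points on which*
$$C_p(\mathcal D;W)\ge c\,\frac{N^{1+p/2}}{W\log^3N}\,C_p(\mathcal D)\qquad\text{for all }p\in[p_0,1].$$

For $p=1$, every interpolant with $O(N)$ weights can thus have path norm $\Omega(\sqrt N/\log^3N)$ times the minimum. Coming within a constant factor of the minimum can require $\Omega(N^{3/2}/\log^3N)$ weights. The compatibility of sparsity and minimal norm in one dimension therefore does not extend to higher dimensions, even approximately.

**Remark.** On the dataset constructed in the proof, the lower bound uses only the weights on the first feature, and only second differences of the labels. For that dataset, the case $p=1$ therefore also holds for the weight decay cost $\sum_k|v_k|\|w_k\|_2$. It continues to hold if biases are unpenalized or a free skip connection is added.

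The proofs are in Appendix A.2. The inputs come in short collinear triples parallel to the first axis, and a neuron affects the second difference across a triple only if its hyperplane crosses that triple. The first feature is scaled so that its weights dominate the cost.

The centers of the triples are generic lifts of points of a hidden $n$-dimensional grid. A neuron aligned with this grid can cross many triples. Using such neurons, a Fourier expansion fits any bounded second differences at cost about $N^{1-p/2}$. However, we orient the grid so that each useful aligned neuron needs at least $d/2$ weights, although it has only $n+2$ free parameters. A sparse network has too few of these neurons, and it leaves a constant fraction of the triples unexplained. An unaligned neuron crosses fewer than $d$ triples, so repairing them costs about $N/d$. The ratio of the two costs is $N^{p/2}/d$.

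The main difficulty is that a neuron can be almost aligned. We handle this by letting the lengths of the triples decrease geometrically. Any given misalignment is then negligible on the longer triples, and it makes the neuron miss all but $d-1$ of the shorter ones.

## 5 Conclusion and Discussion

Linear sparsity is available for every dataset, but for no fixed $p\in(0,1]$ does the $\ell^p$ path norm always find it. In the worst case, exact minimizers are as dense as the elementary upper bound permits. For $d\le N^{p/2-\varepsilon}$, so are all interpolants within a polynomial factor of the minimum.

Two questions remain open. First, when $d$ is unrestricted, we show only that the worst-case number of weights needed for a constant-factor approximation lies between $N^{1+p/2}/\log^3N$ and $N^2$, up to constants. Second, our datasets are poorly conditioned. Both constructions have one feature of very small range, and that of Theorem 4.1 uses order $N$ length scales. The conclusions are stable under small enough perturbations, but they say nothing about typical draws from a well-conditioned distribution.

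## References

- N. Ardeshir, D. Hsu, and C. Sanford. Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias. *COLT*, 2023.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- E. Boursier and N. Flammarion. Penalising the biases in norm regularisation enforces sparsity. *NeurIPS*, 2023.
- S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
- J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
- D. Ge, X. Jiang, and Y. Ye. A note on the complexity of $L_p$ minimization. *Math. Program.*, 2011.
- C. Lee, J. Linderoth, and T. Serra. What is the sparsest neural network that fits the data? arXiv:2612.50276, 2026.
- Z. Lu and Y. Zhang. Sparse approximation via penalty decomposition methods. *SIAM J. Optim.*, 2013.
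- M. Matena and C. Raffel. A combinatorial perspective on the optimization of shallow ReLU networks. arXiv:2210.00176, 2022.
- J. Nakhleh and R. D. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791, 2025.
- J. Peng, S. Yue, and H. Li. NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing. arXiv:1501.02018, 2015.
- M. Wang, W. Xu, and A. Tang. On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$). *IEEE Trans. Inf. Theory*, 2011.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

## A Proofs of main results

We discard neurons with $v_kw_k=0$ and rescale the others so that $v_k\in\{-1,1\}$. This changes neither $f_\theta$ nor any of the objectives. Let $\Lambda(u)=(1-|u|)_+$, a 1-Lipschitz function with values in $[0,1]$. For $h\in\mathbb R$ and $\eta>0$,
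$$\frac{(h+\eta)_+-2(h)_++(h-\eta)_+}{\eta}=\Lambda(h/\eta).\tag{1}$$
In particular, the unit-step second difference of $s\mapsto v\,(a(s-\tau))_+$ at $j$ is $v|a|\Lambda(j-\tau)$.

### A.1 Sparsest networks and exact minimizers

#### A.1.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $X\subset\mathbb R^d$ be finite and nonempty, with affine dimension $r$. Some affine function is positive at $r+1$ affinely independent points of $X$ and negative at all the others.*

*Proof.* We induct on $r$. For $r=0$, take the constant $1$.

For $r\ge1$, let $Y$ be the set of points of $X$ on a facet of its convex hull. Then $Y$ has affine dimension $r-1$, and some affine $g$ vanishes on $Y$ and is positive on $X\setminus Y$. Let $h$ be the function given by induction for $Y$.

The vectors $\bar x/g(x)$, for $x\in X\setminus Y$, are distinct. After a small perturbation of $h$ that preserves its signs on $Y$, the ratios $h(x)/g(x)$ are therefore distinct. Choose $\lambda$ slightly below the largest ratio. Then $h-\lambda g$ equals $h$ on $Y$, is positive at exactly one point of $X\setminus Y$, and is negative at the rest. The new point is outside the affine hull of $Y$, because $g$ does not vanish there. ∎

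**Upper bound.** We induct on $N$, using the empty network for $N=0$. Let the input set $X$ have affine dimension $r$. Take $h$ from Lemma A.1, and let $S$ be the set of $r+1$ inputs where $h>0$. By induction, some network $f$ with at most $2(N-r-1)$ nonzero weights fits the data outside $S$.

Since $S$ is affinely independent, some affine $\ell$ equals the residual $y_i-f(x_i)$ on $S$. For large $M$, the function
$$(Mh+\ell)_+-(Mh)_+$$
equals $\ell$ on $S$ and vanishes on $X\setminus S$. Adding it to $f$ gives an interpolant.

Some $r$ of the input features form a coordinate system on the affine hull of $X$. Both new neurons can be rewritten using only those features and a bias, without changing their values on $X$. They then add at most $2(r+1)$ nonzero weights.

**Lower bound.** Take $x_i=(i,0,\dots,0)$ and $y_i=(-1)^i$. The second differences at $j=2,\dots,N-1$ alternate in sign. By (1), each $j$ requires a neuron of the corresponding output sign with a knot in $(j-1,j+1)$. These $N-2$ neurons are distinct. Each has a nonzero first weight and, since its knot is not at zero, a nonzero bias. ∎

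#### A.1.2 Proof of Proposition 3.1

Let $\bar X$ have rows $\bar x_i^\top$, and consider any interpolant. We use two kinds of perturbation.

- If the vectors $v_k(\bar Xw_k)_+$ satisfy a nontrivial linear relation with coefficients $c_k$, replace each $w_k$ by $(1+\lambda c_k)w_k$.
- If $\bar Xc=0$ for a nonzero $c$ supported within the support of some $w_k$, replace that $w_k$ by $w_k+\lambda c$.

In either case, let $I$ be the maximal closed interval of $\lambda$ on which no weight crosses zero. It contains $0$ in its interior and has at least one finite endpoint. On $I$ the network interpolates, and $R_p$ is nonnegative and concave. Hence $R_p$ is smallest at a finite endpoint, where $R_0$ has decreased. If $p<1$, the concavity is strict, so $R_p$ has also strictly decreased.

When neither perturbation is available, there are at most $N$ neurons, each with at most $\operatorname{rank}\bar X\le\min\{N,d+1\}$ nonzero weights. Every interpolant can thus be brought to this form without increasing $R_p$, and for $p<1$ every minimizer already has this form.

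Finally, interpolants exist by Theorem 3.1, and the sublevel sets of $R_p$ among interpolants of width $N$ with $v_k=\pm1$ are compact. So the infimum is attained. ∎

#### A.1.3 Auxiliary lemma: stability under perturbation of the data

**Lemma A.2.** *Fix $N$, $d$, $W$, $p_0\in(0,1]$ and a continuous function $\rho:[p_0,1]\to(0,\infty)$. The set of datasets satisfying $C_p(\mathcal D;W)>\rho(p)\,C_p(\mathcal D)$ for all $p\in[p_0,1]$ is open.*

*Proof.* Suppose $\mathcal D_j\to\mathcal D$ and the inequality fails for $\mathcal D_j$ at $p_j$. Passing to a subsequence, assume $p_j\to p$. We show that it fails for $\mathcal D$ at $p$.

Every label vector can be interpolated, so there are $N$ neurons whose output vectors on the inputs of $\mathcal D$ form a basis of $\mathbb R^N$. For large $j$, a minimizer for $(\mathcal D,p)$ can be made to interpolate $\mathcal D_j$ by adding these neurons with coefficients tending to zero. Since $p_j\ge p_0$, this gives
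$$\limsup_j C_{p_j}(\mathcal D_j)\le C_p(\mathcal D).$$

Hence there are interpolants $\theta_j$ of $\mathcal D_j$ with $R_0(\theta_j)\le W$ and $\limsup_j R_{p_j}(\theta_j)\le\rho(p)C_p(\mathcal D)$. They have at most $W$ neurons and uniformly bounded weights. A subsequence converges to an interpolant $\theta$ of $\mathcal D$ with $R_0(\theta)\le W$ and $R_p(\theta)\le\rho(p)C_p(\mathcal D)$. ∎

#### A.1.4 Proof of Theorem 3.2

We first treat $d=d_0$. Put $J=N-2d$.

**The dataset.** Write inputs as $x=(\delta s,z)$, with $z\in\mathbb R^{d-1}$ and $\delta\in(0,1]$ to be chosen. With $j$ ranging over $1,\dots,J$, let
$$G(s)=\sum_{j\text{ even}}(s-j)_+-\sum_{j\text{ odd}}(j-s)_+.$$
The dataset has $J+2+2(d-1)=N$ points:

- the points with $z=0$ and $s=0,1,\dots,J+1$, labeled $G(s)$;
- for each standard basis vector $e_i\in\mathbb R^{d-1}$, the two points with $z=e_i$ and $s\in\{0,J+1\}$, labeled $0$.

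Let $a_k=\delta w_{k,1}$ be the weight of neuron $k$ on $s$. In these variables the interpolation constraints do not involve $\delta$, and
$$R_p=\delta^{-p}S_p+T_p,\qquad S_p=\sum_k|a_k|^p,$$
where $T_p$ collects the remaining weights and the biases. Subtracting $(J+1)\sum_iz_i$ inside each ReLU of $G$ gives an interpolant with $S_p=J$ and $T_p\le B$, where $B$ is independent of $\delta$ and $p$.

**Every interpolant has $S_p\ge J$.** If $a_k\ne0$, let $\tau_k$ be the knot of neuron $k$ on the line $z=0$. The sets
$$I_j=\{k: a_k\neq0,\ v_k=(-1)^j,\ |\tau_k-j|<1\},\qquad j=1,\dots,J,$$
are disjoint. The second difference of $G$ at $j$ is $(-1)^j$, so
$$1\le\sum_{k\in I_j}|a_k|\Lambda(j-\tau_k)\le\sum_{k\in I_j}|a_k|\le\Big(\sum_{k\in I_j}|a_k|^p\Big)^{1/p}.\tag{2}$$
Raising to the power $p$ and summing over $j$ gives $S_p\ge J$.

**Equality forces $R_0\ge J(d+1)$.** Suppose $S_p=J$. Then every neuron with $a_k\ne0$ belongs to some $I_j$, and equality holds throughout (2). Thus $\tau_k=j$ for $k\in I_j$, and $\sum_{k\in I_j}|a_k|=1$.

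The increment $G(1)-G(0)$ is the number of odd $j$, which equals $\sum_{v_k=-1}|a_k|$. All knots are at least $1$, so the corresponding increment of the network is
$$\sum_{a_k<0,\;v_k=-1}|a_k|\;-\sum_{a_k<0,\;v_k=1}|a_k|.$$
The two increments agree only if $v_ka_k\ge0$ for all $k$. Hence the contribution of every neuron is nondecreasing in $s$.

The two points with $z=e_i$ have equal labels, so every neuron takes equal values at them. A neuron in $I_j$ with zero weight on $z_i$ would not, because its knot lies strictly between $0$ and $J+1$. Each neuron in $I_j$ therefore uses every $z_i$. It also has $a_k\ne0$ and bias $-a_kj\ne0$. Since every $I_j$ is nonempty, $R_0\ge J(d+1)$.

**Choice of $\delta$.** Let $W=J(d+1)-1$. We claim that for small $\delta$, every interpolant with $R_0\le W$ has $R_p>\delta^{-p}J+B+1$ for all $p\in[p_0,1]$.

Otherwise there are counterexamples along a sequence $\delta\to0$. Since $S_p\ge J$, they satisfy
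$$T_p\le B+1,\qquad S_p\le J+(B+1)\delta^{p_0}.$$
Their widths and their weights in the variables $(s,z)$ are bounded. Along a subsequence the networks and exponents converge, giving an interpolant with $S_p=J$ and $R_0\le W$. This contradicts the previous step.

For small $\delta$ we therefore have $C_p(\mathcal D;W)\ge C_p(\mathcal D)+1$ for all $p\in[p_0,1]$. Lemma A.2 with $\rho=1$ gives the required open set.

**Extra features.** If $d>d_0$, append zero features before applying Lemma A.2. This changes neither $C_p(\mathcal D)$ nor $C_p(\mathcal D;W)$, because weights on those features can be deleted. For small $\alpha>0$, replacing the last feature of each $x_i$ by $\alpha y_i$ keeps the dataset in the open set. Writing $\zeta$ for that feature, the network $\alpha^{-1}[(\zeta)_+-(-\zeta)_+]$ interpolates with two nonzero weights. ∎

### A.2 Approximate minimizers

Fix the parameters of Theorem 4.1 and put $m=\lfloor N/6\rfloor$. Note that $m>N/12$ and $N\le q^n<qN$.

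#### A.2.1 The hidden grid

Let $A$ be the $n\times(d-1)$ Vandermonde matrix $A_{ij}=j^{i-1}$, which has rank $n$. Let
$$L=\{z\mapsto\alpha^\top Az+\alpha_0:\ \alpha\in\mathbb R^n,\ \alpha_0\in\mathbb R\},$$
an $(n+1)$-dimensional space of affine functions on $\mathbb R^{d-1}$.

Call an affine function on $\mathbb R^{d-1}$ *dense* if its linear part has at least $d-n$ nonzero entries, and *sparse* otherwise. The entries of $A^\top\alpha$ are the values at $1,\dots,d-1$ of a polynomial of degree less than $n$. If $\alpha\ne0$, at most $n-1$ of them vanish. Hence
$$\text{every nonconstant member of }L\text{ is dense.}\tag{3}$$

Complete $g=Az$ to a linear coordinate system $(g,u)$ on $\mathbb R^{d-1}$. Choose $2m$ points $z_1,z_1',\dots,z_m,z_m'$, called *sites*, as follows. Their $g$-coordinates are distinct elements of the grid $\{0,\dots,q-1\}^n$. The entries of all their $u$-coordinates are algebraically independent over $\mathbb Q$. Then
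$$\text{every affine function that vanishes at }d\text{ sites belongs to }L.\tag{4}$$

To see this, take an affine function outside $L$ and scale it so that some $u_j$ has coefficient $1$. It has $d-1$ other coefficients. Let $\mathbb F$ be the field generated by all $u$-coordinates of the sites other than their $j$th ones. If the function vanished at $d$ sites, the $j$th $u$-coordinates of those sites would lie in an extension of $\mathbb F$ generated by $d-1$ elements. This is impossible, because these $d$ numbers are algebraically independent over $\mathbb F$.

#### A.2.2 Auxiliary lemmas

Given lengths $\eta_1,\dots,\eta_m>0$, associate with each affine $h$ the vector $\Psi(h)\in[-1,1]^m$ defined by
$$\Psi(h)_b=\Lambda\big(h(z_b)/\eta_b\big)-\Lambda\big(h(z_b')/\eta_b\big).$$
Note that $\Psi(0)=0$. Let $\Pi_r$ keep the first $r$ coordinates of a vector and set the others to zero.

The first lemma reduces an arbitrary neuron to an aligned one, up to an error of bounded $\ell^p$ size.

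**Lemma A.3.** *There are $\eta_1,\dots,\eta_m\in(0,1]$ with the following property. For every affine $h$ there are $h_0\in L$, $r\in\{0,\dots,m\}$ and $E\in\mathbb R^m$ such that*
$$\Psi(h)=\Pi_r\Psi(h_0)+E,\qquad \|E\|_p^p\le d+2\quad\text{for all }p\in[p_0,1].$$
*If $h$ is sparse, one can take $h_0=0$.*

*Proof.* Give affine functions the Euclidean norm of their coefficient vectors. Let $h_0$ be the orthogonal projection of $h$ onto $L$ if $h$ is dense, and let $h_0=0$ if $h$ is sparse. Put $\sigma=\|h-h_0\|$. We claim that there are $\gamma,\Gamma>0$, independent of $h$, such that
$$|h(z)-h_0(z)|\le\Gamma\sigma\quad\text{at every site }z,\tag{5}$$
$$\max_{z\in T}|h(z)|\ge\gamma\sigma\quad\text{for every set }T\text{ of }d\text{ sites}.\tag{6}$$

Inequality (5) holds because there are finitely many sites. For (6), fix $T$ and consider the linear map that evaluates an affine function on $T$. By (4), its kernel is contained in $L$. So $\max_T|h|$ is at least a constant times the distance from $h$ to $L$, which settles the dense case. The sparse functions form a finite union of linear subspaces. By (3), a sparse function in the kernel is constant, hence zero. Evaluation is therefore injective on each of these subspaces, which settles the sparse case. Take the smallest of the finitely many constants.

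Set $M=\max\{2^{1/p_0},\,2\Gamma/\gamma\}$ and $\eta_b=M^{-b}$. Given $h$, let $r$ be the number of indices $b$ with $\eta_b\ge2\Gamma\sigma$, and put $E=\Psi(h)-\Pi_r\Psi(h_0)$. The indices fall into three ranges, any of which may be empty.

- For $b\le r$, inequality (5) gives $|E_b|\le2\Gamma\sigma/\eta_b\le M^{b-r}$. Since $M^p\ge2$, these indices contribute at most $2$ to $\|E\|_p^p$.
- The index $b=r+1$ contributes at most $1$.
- For $b\ge r+2$, we have $\eta_b<2\Gamma\sigma/M\le\gamma\sigma$. If $E_b=\Psi(h)_b$ is nonzero, then $|h|<\gamma\sigma$ at $z_b$ or at $z_b'$. By (6), this happens at no more than $d-1$ sites. These indices contribute at most $d-1$. ∎

Fix these lengths. Let
$$t=\Big\lfloor\frac{m}{8(n+2)^2}\Big\rfloor,$$
and let $U\subset\mathbb R^m$ consist of all real linear combinations of at most $t$ vectors of the form $\Pi_r\Psi(h_0)$, with $h_0\in L$ and $0\le r\le m$. The second lemma provides a target that $t$ aligned neurons cannot approximate, however large their coefficients.

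**Lemma A.4.** *There is $\xi\in\{2,4,\dots,2q\}^m$ such that every $u\in U$ has $|\xi_b-u_b|\ge1$ for at least $m/2$ indices $b$.*

*Proof.* We use the standard fact that $H$ affine hyperplanes divide a space of dimension at most $Q$ into at most $\sum_{i\le Q}\binom Hi\le(H+1)^Q$ regions.

In $L$, consider the $6m$ hyperplanes on which $h_0(z_b)$ or $h_0(z_b')$ equals $-\eta_b$, $0$ or $\eta_b$. On the closure of each region, $\Psi$ is affine. Allowing for the $m+1$ values of $r$, the vectors $\Pi_r\Psi(h_0)$ are covered by $(6m+1)^{n+2}$ linear subspaces of dimension at most $n+2$. With $Q=t(n+2)$, the set $U$ is therefore covered by $(6m+1)^Q$ subspaces of dimension at most $Q$.

Round each coordinate of $u$ to the nearest element of $\{2,4,\dots,2q\}$, breaking ties downward. The result is determined by which of the inequalities $u_b>2j+1$ hold, for $1\le b\le m$ and $1\le j<q$. On each subspace there are at most $(qm+1)^Q$ outcomes. Indeed, choose one representative of each outcome and raise all thresholds slightly. The representatives then lie in distinct regions of an arrangement of at most $qm$ hyperplanes.

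Since $6m+1\le qm+1\le q^{n+1}$, the number of roundings of vectors in $U$ is at most
$$q^{2(n+1)Q}=q^{2(n+1)(n+2)t}<q^{m/4}.$$
Each rounding agrees in at least $m/2$ positions with at most $2^mq^{m/2}\le q^{3m/4}$ of the $q^m$ candidates for $\xi$, where we used $q\ge16$. Some candidate therefore agrees with every rounding in fewer than $m/2$ positions. Wherever it differs from the rounding of $u$, we have $|\xi_b-u_b|\ge1$. ∎

Define $\phi$ on the grid by $\phi(Az_b)=\xi_b$ for $b=1,\dots,m$, and $\phi=0$ elsewhere. In particular $\phi(Az_b')=0$. The third lemma represents $\phi$ cheaply when many aligned neurons are allowed.

**Lemma A.5.** *There are real numbers $c_{\omega,j}$, indexed by $\omega\in\{0,\dots,q-1\}^n$ and integers $0\le j<nq^2$, such that for all grid points $g$ and all $0<p\le1$,*
$$\phi(g)=\sum_{\omega,j}c_{\omega,j}\mathbf 1[\omega^\top g=j],\qquad \sum_{\omega,j}|c_{\omega,j}|^p\le nq^3N^{1-p/2}.$$

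*Proof.* Write $\phi(g)=\sum_\omega\hat\phi(\omega)e^{2\pi i\,\omega^\top g/q}$ and set $c_{\omega,j}=\operatorname{Re}\big(\hat\phi(\omega)e^{2\pi ij/q}\big)$. The identity holds because $\phi$ is real and $\omega^\top g$ is an integer in $[0,nq^2)$.

By Parseval's identity,
$$\sum_\omega|\hat\phi(\omega)|^2=q^{-n}\sum_b\xi_b^2\le q^{-n}\cdot4q^2m\le q^{2-n}N.$$
Hölder's inequality and $q^n<qN$ now give
$$\sum_{\omega,j}|c_{\omega,j}|^p\le nq^2\,(q^n)^{1-p/2}\,(q^{2-n}N)^{p/2}=nq^{2+p}(q^n)^{1-p}N^{p/2}\le nq^3N^{1-p/2}.\qquad∎$$

#### A.2.3 Proof of Theorem 4.1

**The dataset.** Define
$$F(s,z)=\sum_{\omega,j}c_{\omega,j}\,(s+\omega^\top Az-j)_+.$$
Let $\delta\in(0,1]$. For each $b$, each $z\in\{z_b,z_b'\}$ and each $s\in\{-\eta_b,0,\eta_b\}$, include the input $(\delta s,z)$ with label $F(s,z)$. This gives $6m$ points. Complete the dataset $\mathcal D$ with any $N-6m$ further inputs, labeled by the same rule.

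At a site $z$, each number $\omega^\top Az-j$ is an integer. Since $\eta_b\le1$, identity (1) and Lemma A.5 give
$$\frac{F(\eta_b,z)-2F(0,z)+F(-\eta_b,z)}{\eta_b}=\phi(Az)\qquad\text{for }z\in\{z_b,z_b'\}.\tag{7}$$

**Upper bound on the minimum.** The network $(x_1,z)\mapsto F(x_1/\delta,z)$ interpolates $\mathcal D$. Its weights on the first feature contribute at most $\delta^{-p}nq^3N^{1-p/2}$ to $R_p$. Its other weights and its biases do not depend on $\delta$. Since $|a|^p\le1+|a|$, they contribute at most some $B$ independent of $\delta$ and $p$. Fix $\delta$ with $\delta^{-p_0}\ge B$. Then
$$C_p(\mathcal D)\le2\,\delta^{-p}\,nq^3N^{1-p/2}\qquad\text{for all }p\in[p_0,1].\tag{8}$$

**Lower bound for sparse interpolants.** Let $W=Nd/(192(n+2)^2)$, and let $\theta$ interpolate $\mathcal D$ with $R_0(\theta)\le W$. Neurons with $w_{k,1}=0$ do not affect second differences in $s$. Every other neuron can be written as
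$$a_k\,(\pm s+h_k(z))_+,\qquad a_k=\delta v_k|w_{k,1}|,$$
where $h_k$ is affine. The sums below run over these neurons.

Apply (1) at $z_b$ and at $z_b'$, and subtract. By (7),
$$\xi=\sum_ka_k\Psi(h_k).\tag{9}$$

Each dense $h_k$ accounts for at least $d-n\ge d/2$ nonzero weights. The number of dense $h_k$ is therefore at most
$$\frac{2W}{d}=\frac{N}{96(n+2)^2}\le\frac{m}{8(n+2)^2},$$
and, being an integer, at most $t$.

Apply Lemma A.3 to each term of (9). A sparse $h_k$ contributes only its error vector, because $\Psi(0)=0$. Hence
$$\xi=u+\sum_ka_kE_k,\qquad u\in U,\qquad\|E_k\|_p^p\le d+2\le 2d.$$
By Lemma A.4 and the subadditivity of $\|\cdot\|_p^p$,
$$\frac m2\le\|\xi-u\|_p^p\le2d\sum_k|a_k|^p\le2d\,\delta^pR_p(\theta).$$

**Conclusion.** Combining this with $m>N/12$ and (8), for every $p\in[p_0,1]$,
$$C_p(\mathcal D;W)\ge\frac{\delta^{-p}m}{4d}>\frac{\delta^{-p}N}{48d}\ge\frac{N^{p/2}}{96\,nq^3d}\,C_p(\mathcal D).$$
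By Lemma A.2, the strict inequality between the first and last terms holds on an open set of datasets containing $\mathcal D$. ∎

#### A.2.4 Proofs of Corollaries 4.1.1 and 4.1.2

For Corollary 4.1.1, take $p_0=p$ and $q=\lceil N^{\varepsilon/8}\rceil$, which is at least $16$ for large $N$. Since $\varepsilon<1/2$, we have $n\le\lceil8/\varepsilon\rceil\le9/\varepsilon$ and $n+2\le10/\varepsilon$. Thus $d\ge2n$, and the weight threshold in Theorem 4.1 is at least $\varepsilon^2Nd/19200$. Using $q^3\le8N^{3\varepsilon/8}$ and $d\le N^{p/2-\varepsilon}$, the factor multiplying $C_p(\mathcal D)$ is at least $N^{5\varepsilon/8}/(768n)$. This exceeds $N^{\varepsilon/2}$ for large $N$.

For Corollary 4.1.2, take $q=16$ and $d=\lceil192(n+2)^2W/N\rceil$. Then $d\ge2n$, the weight threshold is at least $W$, and $nd=O(W\log^3N/N)$. Substituting into Theorem 4.1 gives the claim. ∎
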